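\documentclass{elsarticle}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\unfold}{unfold}

\begin{document}

\begin{frontmatter}

\title{Rank Preservation in Three-Way Nonnegative Tucker Decompositions:
A Short Proof and Smallest Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large tensors are often compressed to a Tucker core before their latent
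features are extracted, and for nonnegative data this step can raise the
nonnegative rank. Alexandrov, DeSantis, Manzini and Skau proved that a tensor
with a unique nonnegative canonical polyadic decomposition has a rank
preserving nonnegative core of the shape they call canonical. They also
showed that the minimal shape, read off from the unfoldings, cannot take its
place. We reprove both halves of this result from the definitions. For the
first half, we condense the known substitution argument into one equivalence,
which describes all shapes of rank preserving cores with no uniqueness
assumption. For the second, we give three tensors of zeros and ones that are
checked by inspecting supports. This removes the use of Kruskal's theorem and
of uniqueness theory for nonnegative matrix factorization. Their sizes,
$4\times4\times2$, $4\times3\times2$ and $2\times2\times2$, are the smallest
possible for three-way tensors.
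\end{abstract}

\end{frontmatter}

\section{Introduction}

Measurements indexed by several variables form a tensor, and a standard way
to interpret them is to split the tensor into as few rank-one terms as
possible. This is the Canonical Polyadic Decomposition (CPD)~\cite{KB}. When
the tensor is large, or when its factors are linearly dependent, it is
convenient to pass first to the core of a Tucker Decomposition (TD) and to
split the core instead, as in the CANDELINC model~\cite{CPK}. Over the real
numbers nothing is lost, because a core of the smallest shape has the rank of
the original tensor.

For counts, concentrations and intensities one uses the nonnegative versions
of the two decompositions, nnCPD and nnTD, and compression is no longer
harmless. Cohen, Comon and Gillis~\cite[Proposition~1]{CCG} showed, under
uniqueness and full rank assumptions, that the nonnegative rank survives
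exactly when the cones of the Tucker factors contain the nnCPD factors.
Alexandrov, DeSantis, Manzini and Skau~\cite{ADMS} asked which shape the core
should have. Their main theorem~\cite[Theorem~3.20]{ADMS} states that a
tensor with a unique nnCPD has a rank preserving \emph{canonical} nnTD, whose
core dimensions are the nonnegative ranks of the nnCPD factors. Three
counterexamples delimit this statement. A \emph{minimal} nnTD may fail to
exist; it may exist and never preserve the rank; and an individual nnTD that
is both minimal and canonical may still raise the rank. These are the longest
arguments in~\cite{ADMS}, and they call on Kruskal's theorem~\cite{Kruskal},
a uniqueness theorem for Nonnegative Matrix Factorization
(NMF)~\cite{Gillis}, and the criterion of~\cite{CCG}. More recent work treats
the identifiability of the nnTD~\cite{SBG} and ranks with cone
constraints~\cite{McC}. We know of no simpler treatment of the results
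of~\cite{ADMS}.

In this note, we prove the theorem and its three limitations without quoting
any of these results. Section~\ref{sec:real} records the identity that we
need and illustrates it on real tensors (Theorem~\ref{thm:real}).
Section~\ref{sec:nn} derives the main theorem from it
(Theorem~\ref{thm:main}). The original proof of that theorem is already
short, and ours rests on the same substitution. The gain at this step is
therefore one of economy and not a new mechanism: a single equivalence gives
both rank inequalities and replaces five separate proofs. The larger
simplification comes next. We replace the three counterexamples by smaller
ones with elementary proofs (Examples~\ref{ex:none}, \ref{ex:never}
and~\ref{ex:notall}). The Appendix shows that no three-way example can be
smaller.

\section{Tucker Cores of Real Tensors}
\label{sec:real}

We work with a nonzero tensor $\tX\in\R^{N_1\times N_2\times N_3}$.
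Theorems~\ref{thm:real} and~\ref{thm:main} and their proofs hold unchanged
for any number of modes. Fibers, unfoldings and mode products are recalled in
the Appendix.

\begin{definition}
The \emph{rank} of $\tX$ is the least $r$ for which
\begin{equation}\label{eq:cpd}
  \tX=\sum_{n=1}^r a^{(1)}_n\otimes a^{(2)}_n\otimes a^{(3)}_n .
\end{equation}
A sum of this least length is a \emph{CPD}, and its \emph{factors} are the
matrices $A^{(i)}=[\,a^{(i)}_1\,|\cdots|\,a^{(i)}_r\,]$.
\end{definition}

\begin{definition}
For matrices $F^{(i)}\in\R^{N_i\times m_i}$, put
$\Phi(\tG)=\tG\times_1F^{(1)}\times_2F^{(2)}\times_3F^{(3)}$. An equality
$\tX=\Phi(\tG)$ is a \emph{TD} with \emph{factors} $F^{(i)}$, \emph{core}
$\tG$ and \emph{shape} $(m_1,m_2,m_3)$. It is \emph{minimal} if each $m_i$ is
the dimension of the span $U_i$ of the mode-$i$ fibers of $\tX$.
\end{definition}

The map $\Phi$ is the tensor product of the three matrices, so it acts term
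by term:
\begin{equation}\label{eq:key}
  \Phi\Big(\sum_{n=1}^s b^{(1)}_n\otimes b^{(2)}_n\otimes b^{(3)}_n\Big)
  =\sum_{n=1}^s F^{(1)}b^{(1)}_n\otimes F^{(2)}b^{(2)}_n\otimes
  F^{(3)}b^{(3)}_n .
\end{equation}
The following well-known fact, which is \cite[Theorem~2.12]{ADMS}, is
included only for comparison with the nonnegative case.

\begin{theorem}\label{thm:real}
Every minimal TD $\tX=\Phi(\tG)$ of a real tensor has
$\rank(\tG)=\rank(\tX)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:key}, $\rank(\tX)\le\rank(\tG)$. The column space of $F^{(i)}$
contains $U_i$, so by minimality the columns form a basis of $U_i$, and
$\Phi$ is injective. Projecting onto $U_i$ in each mode fixes $\tX$, and
hence turns any CPD into one with $a^{(i)}_n=F^{(i)}b^{(i)}_n$ for some
vectors $b^{(i)}_n$. By~\eqref{eq:key} and injectivity,
$\tG=\sum_n b^{(1)}_n\otimes b^{(2)}_n\otimes b^{(3)}_n$, a sum of
$\rank(\tX)$ terms.
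\end{proof}

\section{Tucker Cores of Nonnegative Tensors}
\label{sec:nn}

From now on $\tX$ is nonnegative. For a matrix $F$, let
$\cone(F)=\{Fb:b\ge0\}$. The nonnegative rank $\rank_+(A)$ of a nonnegative
matrix is the least inner dimension of a factorization $A=FB$ with
$F,B\ge0$. Since $F$ may be padded with zero columns,
\begin{equation}\label{eq:nmf}
  \rank_+(A)\le m\iff
  \text{the columns of $A$ lie in $\cone(F)$ for some $F\ge0$ with $m$
  columns.}
\end{equation}

\begin{definition}
The \emph{nonnegative rank} $\rank_+(\tX)$ is the least $r$ for
which~\eqref{eq:cpd} holds with nonnegative vectors. Such a shortest sum is
an \emph{nnCPD}. It is \emph{unique} if its terms are determined up to order.
An \emph{nnTD} is a TD with nonnegative core and factors, and it
\emph{preserves the rank} if $\rank_+(\tG)=\rank_+(\tX)$.
\end{definition}

\begin{definition}[\cite{ADMS}]
Let $\mu_i=\rank_+(\unfold_i(\tX))$, the least number of nonnegative vectors
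whose cone contains all mode-$i$ fibers. An nnTD of shape
$\mu=(\mu_1,\mu_2,\mu_3)$ is \emph{minimal}. If $\tX$ has a unique nnCPD, let
$\kappa_i=\rank_+(A^{(i)})$. An nnTD of shape
$\kappa=(\kappa_1,\kappa_2,\kappa_3)$ is \emph{canonical}.
\end{definition}

A unique nnCPD fixes the columns of $A^{(i)}$ up to order and positive
scaling, so $\kappa$ is well defined. For any nnCPD, of length $r$, the
mode-$i$ fibers of $\tX$ lie in $\cone(A^{(i)})$, and therefore
\begin{equation}\label{eq:mu}
  \mu_i\le\rank_+(A^{(i)})\le\min(N_i,r).
\end{equation}

\subsection{Rank Preservation and the Canonical Shape}

The main theorem of~\cite{ADMS} is the first assertion of part~(iii) below.

\begin{theorem}\label{thm:main}
Let $\tX$ be a nonnegative tensor.
\begin{enumerate}[(i)]
\item Nonnegative matrices $F^{(1)},F^{(2)},F^{(3)}$ are the factors of some
  rank preserving nnTD of $\tX$ if and only if some nnCPD of $\tX$ has
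  $a^{(i)}_n\in\cone(F^{(i)})$ for all $i$ and $n$.
\item A rank preserving nnTD of shape $(m_1,m_2,m_3)$ exists if and only if
  some nnCPD of $\tX$ has $\rank_+(A^{(i)})\le m_i$ for all $i$.
\item If the nnCPD is unique, then a rank preserving canonical nnTD exists,
  and every rank preserving nnTD satisfies
  $\kappa_i\le\rank_+(F^{(i)})\le m_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the vectors $b^{(i)}_n$ in~\eqref{eq:key} range over all nonnegative
vectors. This shows that $\tX=\Phi(\tG)$ for some $\tG\ge0$ with
$\rank_+(\tG)\le s$ exactly when $\tX$ is a sum of $s$ products of vectors
from the three cones $\cone(F^{(i)})$. For $s<\rank_+(\tX)$ no such sum
exists, and for $s=\rank_+(\tX)$ such a sum is an nnCPD. This is~(i).
Letting the $F^{(i)}$ vary gives~(ii), by~\eqref{eq:nmf}. For~(iii), take
$m_i=\kappa_i$ in~(ii); the inequalities hold because~(i) puts the columns of
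$A^{(i)}$ in $\cone(F^{(i)})$.
\end{proof}

The other results of~\cite{ADMS} on nonnegative rank preservation are special
cases. Their Theorem~3.15 is~(ii) with $m_i=\mu_i$. Their Theorem~3.14 and
Proposition~3.21 are the inequalities in~(iii), and their Theorem~3.17 is
those inequalities together with~\eqref{eq:mu}.

Part~(i) is the criterion of~\cite{CCG}, worded so that it needs no
hypotheses. It was already remarked in~\cite{ADMS} that the full rank
assumption can be dropped and that uniqueness matters in one direction only.
A similar correspondence, between factorizations of a matrix inside given
cones and nonnegative tri-factorizations, appears
in~\cite[Section~7.2]{McC}.

\subsection{Failure of the Minimal Shape}

We turn to the second half of the result. Consider the vectors
\[
  v_1=\begin{bmatrix}1\\1\\0\\0\end{bmatrix},\quad
  v_2=\begin{bmatrix}0\\1\\1\\0\end{bmatrix},\quad
  v_3=\begin{bmatrix}0\\0\\1\\1\end{bmatrix},\quad
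  v_4=\begin{bmatrix}1\\0\\0\\1\end{bmatrix}=v_1-v_2+v_3 .
\]
They are the columns of the classical matrix of rank three and nonnegative
rank four~\cite{CR}, which also underlies the first two counterexamples
of~\cite{ADMS}. The matrix $V=[\,v_1\,|\,v_2\,|\,v_3\,]$ has independent
columns, so $v_4\notin\cone(V)$. The next lemma takes the place of the
uniqueness theorem for NMF.

\begin{lemma}\label{lem:rigid}
Suppose that the mode-$i$ fibers of $\tX$ lie in $\cone(V)$ and include
$v_1,v_2,v_3$. Then $\mu_i=3$, and every minimal nnTD has
$\cone(F^{(i)})=\cone(V)$.
\end{lemma}

\begin{proof}
Independence of $v_1,v_2,v_3$ gives $\mu_i=3$. Each of these vectors is a
nonnegative combination of the three columns of $F^{(i)}$, and can use only
columns whose support lies inside its own. Thus $v_1$ uses a column $f$ with
$1\in\supp f\subseteq\{1,2\}$, and $v_3$ uses a column $h$ with
$4\in\supp h\subseteq\{3,4\}$. As $v_2$ can use neither, the third column is
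a positive multiple of $v_2$. Now $v_1$ can use only $f$, and $v_3$ only $h$.
\end{proof}

We display a tensor by its slices $[\,\tX_{:,:,1}\,|\,\tX_{:,:,2}\,]$. The
first example has no minimal nnTD at all.

\begin{example}\label{ex:none}
Let $\tX$ be the $4\times4\times2$ tensor
\[
  \tX=\left[\begin{array}{cccc|cccc}
    0&1&1&0& 1&1&0&0\\
    1&1&1&1& 1&1&0&0\\
    1&1&1&1& 0&0&1&1\\
    0&1&1&0& 0&0&1&1
  \end{array}\right].
\]
Both slices are symmetric, and the columns that occur are $v_1$, $v_2$, $v_3$
and $v_1+v_3$. Hence Lemma~\ref{lem:rigid} applies in modes $1$ and $2$. In
an nnTD each slice has the form $F^{(1)}H(F^{(2)})^\top$ with $H\ge0$, so a
minimal nnTD would give $\tX_{:,:,1}=VMV^\top$ with $M\ge0$. Since $V$ has
independent columns, this equation has only one solution, namely
\[
  M=\begin{bmatrix}0&1&0\\1&-1&1\\0&1&0\end{bmatrix}.
\]
Therefore $\tX$ has no minimal nnTD.
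\end{example}

The other two examples have unique nnCPDs. In place of Kruskal's theorem we
use the observation behind the fooling set bound of communication
complexity~\cite{KN}. For a position $p$, let the \emph{box} $B(p)$ be the
Cartesian product of the supports of the three fibers of $\tX$ through $p$.
In a nonnegative sum~\eqref{eq:cpd}, the support of each term is a Cartesian
product contained in $\supp\tX$. So \emph{a term that is nonzero at $p$ is
supported in $B(p)$}.

The second example has minimal nnTDs, none of which preserves the rank.

\begin{example}\label{ex:never}
Let $\tX$ be the $4\times3\times2$ tensor
\begin{align}
  \tX&=v_1\otimes e_3\otimes e_1+v_2\otimes(e_1+e_2)\otimes(e_1+e_2)
      +v_3\otimes e_3\otimes e_2+v_4\otimes e_1\otimes e_1
      \label{eq:four}\\
     &=\left[\begin{array}{ccc|ccc}
        1&0&\mathbf{1}& 0&0&0\\
        1&1&1& 1&\mathbf{1}&0\\
        1&1&0& 1&1&1\\
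        \mathbf{1}&0&0& 0&0&\mathbf{1}
      \end{array}\right].\nonumber
\end{align}
The columns are again $v_1$, $v_2$, $v_3$ and $v_1+v_3$, so
Lemma~\ref{lem:rigid} applies in mode $1$, and $\tX=\tG\times_1V$ for some
$\tG\ge0$. The fibers in modes $2$ and $3$ span $\R^3$ and $\R^2$. Thus
$\mu=(3,3,2)$, and this nnTD, with identity factors in modes $2$ and $3$, is
minimal.

The boxes of the four bold positions are
\begin{align*}
  B(1,3,1)&=\{1,2\}\times\{1,3\}\times\{1\},&
  B(2,2,2)&=\{2,3\}\times\{1,2\}\times\{1,2\},\\
  B(4,3,2)&=\{3,4\}\times\{3\}\times\{2\},&
  B(4,1,1)&=\{1,2,3,4\}\times\{1\}\times\{1\}.
\end{align*}
Each contains only one bold position. Hence $\rank_+(\tX)=4$, and any nnCPD
consists of terms $\tT_1,\dots,\tT_4$ supported in these boxes, in the order
listed. The boxes overlap only in the fiber $(:,1,1)$, so outside that fiber
the terms agree with those of~\eqref{eq:four}. Because the terms have rank
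one, the remaining fiber of $\tT_2$ is $v_2$, and that of $\tT_1$ is $tv_1$
for some $t\ge0$. This leaves $v_4-tv_1$ for $\tT_4$, which forces $t=0$.
So~\eqref{eq:four} is the unique nnCPD. It uses $v_4\notin\cone(V)$, and by
Lemma~\ref{lem:rigid} and Theorem~\ref{thm:main}(i) no minimal nnTD preserves
the rank.
\end{example}

The third example shows that the existence statement of
Theorem~\ref{thm:main}(iii) does not extend to every canonical nnTD, even
when $\kappa=\mu$.

\begin{example}\label{ex:notall}
With $u=e_1+e_2\in\R^2$, let
\[
  \tX=e_1\otimes u\otimes u+e_2\otimes e_1\otimes e_1
  =\left[\begin{array}{cc|cc}
     1&1&1&\mathbf{1}\\ \mathbf{1}&0&0&0\end{array}\right].
\]
The boxes of the bold positions are $\{1\}\times\{1,2\}\times\{1,2\}$ and
$\{1,2\}\times\{1\}\times\{1\}$, which meet only at $(1,1,1)$. So an nnCPD has
two terms, one in each box. The first equals $1$ at three positions of its
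box, hence also at the fourth, and the nnCPD is unique. All unfoldings have
rank two, so $\mu=\kappa=(2,2,2)$ by~\eqref{eq:mu}. The mode-$1$ fibers are
$e_1$ and $u$, which gives an nnTD $\tX=\tG\times_1[\,e_1\,|\,u\,]$ that is
both minimal and canonical. Since $e_2\notin\cone([\,e_1\,|\,u\,])$, it does
not preserve the rank, by Theorem~\ref{thm:main}(i).
\end{example}

Table~\ref{tab} compares these examples with the ones they replace.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Example & Size & In \cite{ADMS} & Size there & Results quoted there\\
\midrule
\ref{ex:none} & $4\times4\times2$ & 3.12 & $4\times4\times3$ &
  NMF uniqueness \cite{Gillis}; a nonnegative rank \cite{CR}\\
\ref{ex:never} & $4\times3\times2$ & 3.13 & $4\times4\times4$ &
  Kruskal \cite{Kruskal}; a nonnegative rank \cite{CR}\\
\ref{ex:notall} & $2\times2\times2$ & 3.16 & $3\times3\times3$ &
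  Kruskal \cite{Kruskal}; cone criterion \cite{CCG}\\
\bottomrule
\end{tabular}
\caption{The three counterexamples and their predecessors.}
\label{tab}
\end{table}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Notation}

The standard basis vectors are $e_1,e_2,\dots$, and $\supp$ denotes the set
of positions of the nonzero entries. A \emph{mode-$i$ fiber} of $\tX$ is a
vector obtained by letting the $i$-th index run while the others stay fixed.
These fibers are the columns of the matrix $\unfold_i(\tX)$. The \emph{mode
product} $\tX\times_iF$ applies the matrix $F$ to every mode-$i$ fiber, so
that $\unfold_i(\tX\times_iF)=F\unfold_i(\tX)$.

\section{Optimality of the Sizes}

The proofs above do not depend on this section.

\begin{proposition}
Let $\tX$ be a nonzero nonnegative $N_1\times N_2\times N_3$ tensor, with the
modes ordered so that $N_1\ge N_2\ge N_3$. The following inequalities hold
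entrywise.
\begin{enumerate}[(a)]
\item If $\tX$ has no minimal nnTD, then $(N_1,N_2,N_3)\ge(4,4,2)$.
\item If $\tX$ has no rank preserving minimal nnTD, then
  $(N_1,N_2,N_3)\ge(4,3,2)$.
\item If some minimal nnTD of $\tX$ does not preserve the rank, then
  $(N_1,N_2,N_3)\ge(2,2,2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r=\rank_+(\tX)$. By~\eqref{eq:key} and the expansion
$\tG=\sum_{j,k}\tG_{:,j,k}\otimes e_j\otimes e_k$, the core of any minimal
nnTD satisfies
\begin{equation}\label{eq:core}
  r\le\rank_+(\tG)\le\mu_2\mu_3 .
\end{equation}
If $N_3=1$, then $\tX$ is a matrix and $\mu=(r,r,1)$. A minimal nnTD exists
by Theorem~\ref{thm:main}(ii) and~\eqref{eq:mu}, and each one preserves the
rank by~\eqref{eq:core}. This proves~(c), and the bound on $N_3$ in~(a)
and~(b).

Next, a mode with $\mu_i\le2$ can be shortened to length $\mu_i$, by the
usual argument for nonnegative matrices of rank two~\cite{CR}. The rows of
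$\unfold_i(\tX)$ generate a pointed cone of dimension at most $\mu_i\le2$, so
$\mu_i$ of the rows generate it. Let $L$ select those rows and put
$\tX'=\tX\times_iL$. Then $\tX=\tX'\times_iK$ for some $K\ge0$. A nonnegative
mode product cannot increase $r$, by~\eqref{eq:key}. Nor can it increase any
$\mu_j$: in its own mode it can be applied to the generators of a cone
containing the fibers, and in the other modes it forms nonnegative
combinations of fibers. So $\tX$ and $\tX'$ have the same $r$ and $\mu$, and a
minimal nnTD of $\tX'$ gives one of $\tX$ with the same core.

Shorten all such modes, and keep $N_i$ for the original lengths. Every mode
with $N_i\le3$ or $\mu_i\le2$ now has length $\mu_i$.

(a) Let $N_2\le3$. An NMF of the first unfolding with inner dimension
$\mu_1$, together with identity factors in modes $2$ and $3$, is a minimal
nnTD of the shortened tensor.

(b) If $N_1\le3$, the shortened tensor is its own minimal core. Now let
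$N_2\le2$. A minimal nnTD exists by~(a), so~\eqref{eq:core} gives $r\le4$ and
shows that the rank is preserved when $r=4$. If $\mu_1\le2$, the shortened
tensor is again its own minimal core. By~\eqref{eq:mu}, only the case
$\mu_1=r=3$ is left. There~\eqref{eq:mu}, applied to the shortened tensor,
gives $\rank_+(A^{(i)})=\mu_i$ in all three modes, and
Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\end{document}
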